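# A short proof of local synchronized output regulation for nonlinear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Xiang, Li and Wei on local synchronized output regulation (SOR) of nonlinear agents. The exosystem is stable and Poisson stable near the origin. The linearized agents are stabilizable, and also detectable in the output feedback case. The network switches with a dwell time among finitely many digraphs and satisfies the bounded interconnectivity times condition. The theorem says that SOR is solvable exactly when the regulator equations of each agent are. The proof linearizes all errors at once and then pulls one local exosystem back along the uncoupled flow. It needs no Lyapunov exponent, Lyapunov function or imported synchronization criterion. For necessity, local exosystems that start in agreement are understood to define the reference. This convention is implicit in the original, and an example shows that it cannot be dropped.

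**Keywords:** Synchronized output regulation, nonlinear system, switching graph, asymptotic phase.

## 1 Introduction

Agents with different dynamics cannot in general share a state trajectory, but they can share an output. In the SOR problem this common output must be generated by a prescribed exosystem. The usual design gives each agent a copy of the exosystem, couples the copies through the network, and lets each agent track its own copy.

For linear systems the analysis rests on consensus over switching graphs [1, 2, 3]. Scardovi and Sepulchre [4] reduced the synchronization of identical linear systems to consensus by a time-dependent change of variables. Non-identical agents were treated without a leader in [5] and with a leader in [6]. Huang [7] later shortened the proofs for the linear leader-following problem.

For one nonlinear system, Isidori and Byrnes [8] characterized local output regulation by the regulator equations. Xiang, Li and Wei [9, Theorems 1 and 2] extended this characterization to switching networks, and theirs is the only proof of the extension known to the present author. It imports a synchronization criterion from [10], which compares the largest Lyapunov exponent of the exosystem with a contraction rate of the graph. Tracking is then proved separately, by expanding the error dynamics term by term and using a Lyapunov function. Among related results, Yang et al. [11] treat switching networks under a convex Lyapunov function or a global Lipschitz bound. Andrieu, Jayawardhana and Praly [12] study time-invariant systems by transverse linearization, leaving aside convergence to an individual trajectory.

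This paper proves the theorems of [9] by a single argument for synchronization and tracking. The regulator equations define a manifold that is invariant under every graph, so one linearization shows that all errors decay while the state is small. It remains to keep the state small and to find the reference trajectory. Both follow from one observation: if $\phi_t$ is the flow of the exosystem and $w_1$ is the first copy, then $\phi_{-t}(w_1(t))$ has an exponentially small derivative. The pull-back is Alekseev's nonlinear variation of constants [13], and the conclusion is a reduction principle in the sense of Pliss [14] and Aulbach [15]. These ideas are classical, but none of those results is assumed here. The linear consensus estimate is proved as well.

Section 2 states the problem. Section 3 proves the synchronization lemma and the two theorems. Section 4 treats a network with a leader, Section 5 gives examples, and Section 6 concludes.

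## 2 Problem Statement

### 2.1 Model

The agents and the exosystem are

$$
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad i\in\mathcal V=\{1,\dots,N\},\tag{2.1}
$$

$$
\dot w_0=s(w_0),\tag{2.2}
$$

with $x_i\in\mathbb R^{n_i}$. The goal is $y_i+q(w_0)\to0$. All maps are smooth near the origin, and $f_i,h_i,s,q$ vanish there. Let $\phi_t$ be the flow of (2.2), and put

$$
S=\mathrm Ds(0),\qquad A_i=\mathrm Df_i(0),\qquad B_i=g_i(0),\qquad C_i=\mathrm Dh_i(0).
$$

The graph $\mathcal G_{\sigma(t)}$ switches among finitely many weighted digraphs on $\mathcal V$. The switching instants $0=t_0<t_1<\cdots$ are at least $D>0$ apart. The adjacency matrix $\mathcal A^\sigma=(a^\sigma_{ij})$ has $a_{ij}^\sigma>0$ if there is an edge from $j$ to $i\ne j$, and $a^\sigma_{ij}=0$ otherwise. The Laplacian is $\mathcal L^\sigma$. Agent $i$ runs the local exosystem

$$
\dot w_i=s(w_i)+\sum_{j}a_{ij}^{\sigma(t)}(w_j-w_i).\tag{2.3}
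$$

### 2.2 Controllers

Fix an integer $k\ge2$. A *state feedback controller* consists of (2.3) and

$$
u_i=\alpha_i(x_i,w_i).\tag{2.4}
$$

An *output feedback controller* consists of (2.3) and

$$
\dot z_i=\eta_i(z_i,y_i),\qquad u_i=\alpha_i(z_i,w_i),\qquad z_i\in\mathbb R^{n_i}.\tag{2.5}
$$

The maps $\alpha_i,\eta_i$ are $C^k$ and vanish at the origin. Write $\chi_i=x_i$ in the first case and $\chi_i=(x_i,z_i)$ in the second. In both cases the closed loop consists of (2.3) and

$$
\dot\chi_i=F_i(\chi_i,w_i),\qquad F_i\in C^k,\quad F_i(0,0)=0.\tag{2.6}
$$

Put $H_i=\partial_{\chi_i}F_i(0,0)$.

**Definition 1 (Synchronized Regulator Problem).** The state feedback problem asks for a controller (2.4), and the output feedback problem for a controller (2.5), with the following properties.

- **a)** The origin of $\dot\chi_i=F_i(\chi_i,0)$ is exponentially stable for each $i$.
- **b)** For every sufficiently small initial state of the closed loop, some solution $w_0$ of (2.2) satisfies $h_i(x_i(t))+q(w_0(t))\to0$ for all $i$.
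- **c)** If $w_1(0)=\dots=w_N(0)$, then b) holds with $w_0(0)$ equal to this common value.

**Remark 1.** The definitions in [9] list only a) and b). Condition c) is used there tacitly, when necessity is reduced to regulation of one agent. Without it, any stabilizing feedback that ignores $w_i$ satisfies b) with $w_0\equiv0$, and necessity is false (Section 5). For sufficiency, c) is one more property to be proved.

The assumptions are those of [9].

- **A1)** The origin of (2.2) is stable, and every nearby point $v$ is Poisson stable. In particular, $\phi_t(v)$ exists for all $t\in\mathbb R$, and $\phi_{\tau_n}(v)\to v$ for some sequence $\tau_n\to+\infty$.
- **A2)** Each pair $(A_i,B_i)$ is stabilizable.
- **A3)** Each pair $(C_i,A_i)$ is detectable.
- **A4)** There are $t^*,T>0$ such that, for each $m=0,1,\dots$, the union of the graphs over the window $[t^*+mT,\,t^*+(m+1)T]$ contains a directed spanning tree.

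Three textbook facts will be used.

- **F1) Gronwall's inequality** [16]. Suppose the transition matrix of $J(t)$ has norm at most $Me^{\beta(t-\tau)}$ for $t\ge\tau\ge0$. If $|\dot\xi-J\xi|\le\epsilon|\xi|$ on $[0,t]$, then variation of constants and Gronwall's inequality give $|\xi(t)|\le Me^{(\beta+M\epsilon)t}|\xi(0)|$.
- **F2) Lyapunov's indirect method** [16]. The Jacobian of a $C^2$ vector field at a stable equilibrium has no eigenvalue with positive real part. An equilibrium is exponentially stable if and only if the Jacobian is Hurwitz.
- **F3) Existence of a center manifold** [17]. Let $F(\chi,v)$ be $C^k$ with $F(0,0)=0$. Suppose the imaginary axis contains every eigenvalue of $S$ and no eigenvalue of $\partial_\chi F(0,0)$. Then some $C^k$ map $\Pi$ with $\Pi(0)=0$ satisfies $\mathrm D\Pi(v)s(v)=F(\Pi(v),v)$ near $0$.

Fact F3) is applied only to one agent at a time, without switching. It is not needed for sufficiency under state feedback.

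## 3 Main results

### 3.1 Exponential synchronization of the closed loop

Below, $M$ denotes a constant independent of time and of the initial state, which may grow from line to line. The first lemma concerns only the graph. It is well known [1, 2], and the counting in its proof follows [3]. For $\zeta\in\mathbb R^N$, let $\operatorname{osc}\zeta=\max_i\zeta_i-\min_i\zeta_i$.

**Lemma 1.** *Under A4), there are $M,\lambda>0$ such that every solution of $\dot\zeta=-\mathcal L^{\sigma(t)}\zeta$ satisfies*

$$
\operatorname{osc}\zeta(t)\le Me^{-\lambda(t-\tau)}\operatorname{osc}\zeta(\tau),\qquad t\ge\tau\ge0.
$$

*Proof.* Let $\Phi(t,\tau)$ be the transition matrix. Choose $\ell>0$ with $\ell I-\mathcal L^\sigma\ge\mathcal A^\sigma$ entrywise for all graphs. The Peano–Baker series of this nonnegative matrix gives

$$
e^{\ell(t-\tau)}\Phi(t,\tau)\ge I+\int_\tau^t\mathcal A^{\sigma(t')}\,dt'.\tag{3.1}
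$$

The rows of $\Phi$ sum to one, so $\Phi$ is stochastic and $\operatorname{osc}\zeta$ never increases.

Every interval of length $T_1=t^*+2T+2D$ contains a window of A4) with a margin $D$ on each side. Each edge of that window's tree is therefore active for a time at least $D$ within the interval. By (3.1), the transition matrix over the interval has entries at least $\delta$ on the diagonal and along the tree, for a fixed $\delta\in(0,1)$.

Take $N^2$ consecutive such intervals starting at $\tau$. Some node $r$ is the root in at least $N$ of them. The sets

$$
R_m=\{i:\ \Phi_{ir}(\tau+mT_1,\tau)\ge\delta^m\}
$$

contain $r$ and increase with $m$. In an interval with root $r$ the set gains a node unless it is already $\mathcal V$, because some tree edge leaves it. Hence $R_{N^2}=\mathcal V$. Every $\zeta_i(\tau+N^2T_1)$ is thus an average that gives weight at least $\delta^{N^2}$ to $\zeta_r(\tau)$. So $\operatorname{osc}\zeta$ contracts by the factor $1-\delta^{N^2}$ over every interval of length $N^2T_1$. ∎

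The second lemma concerns only the exosystem.

**Lemma 2.** *Under A1), all eigenvalues of $S$ lie on the imaginary axis. Moreover, for every $\gamma>0$ there are $M,\rho>0$ such that*

$$
\|\mathrm D\phi_t(v)\|\le Me^{\gamma|t|},\qquad |v|\le\rho,\quad t\in\mathbb R.\tag{3.2}
$$

*Proof.* For small $v$ and any real $t$, Poisson stability gives $\phi_t(v)=\lim_n\phi_{t+\tau_n}(v)$. The whole orbit thus lies in the closure of the forward orbit, so the origin is stable in both directions of time. Applying F2) to $s$ and $-s$ proves the first claim.

It follows that $\|e^{\pm St}\|\le Me^{\gamma t/2}$ for $t\ge0$. The matrices $\mathrm D\phi_{\pm t}(v)$ solve $\dot Y=\pm\mathrm Ds(\phi_{\pm t}(v))Y$. For small $v$, the coefficient stays within $\gamma/(2M)$ of $\pm S$ for all $t$. Now F1) gives (3.2). ∎

The third lemma is the core of the proof.

**Lemma 3.** *Assume A1) and A4). Suppose that each $H_i$ is Hurwitz, and that $C^1$ maps $\Pi_i$ with $\Pi_i(0)=0$ satisfy*

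$$
\mathrm D\Pi_i(v)s(v)=F_i(\Pi_i(v),v)\tag{3.3}
$$

*near $0$. Then the origin of the closed loop (2.3), (2.6) is stable. For every sufficiently small initial state, the limit*

$$
w_0(0)=\lim_{t\to\infty}\phi_{-t}(w_1(t))\tag{3.4}
$$

*exists. With $w_0(t)=\phi_t(w_0(0))$, all the errors $w_i-w_0$ and $\chi_i-\Pi_i(w_0)$ tend to zero exponentially.*

*Proof. Step 1: the errors decay while the state is small.* Put

$$
v=w_1,\qquad d_i=w_i-v,\qquad e_i=\chi_i-\Pi_i(v),\qquad \xi=(d_2,\dots,d_N,e_1,\dots,e_N).
$$

Let $b_i=\sum_ja_{ij}^{\sigma(t)}(d_j-d_i)$ be the coupling term. Then $\dot v=s(v)+b_1$, and by (3.3),

$$
\begin{aligned}
\dot d_i&=s(v+d_i)-s(v)+b_i-b_1,\\
\dot e_i&=F_i(\Pi_i(v)+e_i,\,v+d_i)-F_i(\Pi_i(v),v)-\mathrm D\Pi_i(v)b_1.
\end{aligned}
$$

Let $\dot\xi=J(t)\xi$ denote the linear system

$$
\dot d_i=Sd_i+b_i-b_1,\qquad 
\dot e_i=H_ie_i+\partial_{w_i}F_i(0,0)d_i-\mathrm D\Pi_i(0)b_1.\tag{3.5}
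$$

For any $\epsilon>0$, the mean value theorem shows that the two right-hand sides differ by at most $\epsilon|\xi|$ when $(v,\xi)$ is small. This is uniform in $t$, since there are finitely many graphs.

In (3.5), the substitution $d_i=e^{S(t-\tau)}\hat d_i$, taken from [4], removes the term $Sd_i$. In each coordinate, what remains is the equation for the differences $\zeta_i-\zeta_1$ in Lemma 1. By Lemma 2, $e^{St}$ grows at most polynomially, so $d$ decays exponentially, uniformly in the initial time $\tau$. Each $e_i$ is the state of a Hurwitz system with input $O(|d|)$, so it decays in the same way. Hence the transition matrix of $J$ has norm at most $Me^{-4\gamma(t-\tau)}$ for some $\gamma>0$.

By F1), there is $\rho>0$ such that the nonlinear system satisfies

$$
|\xi(t)|\le Me^{-3\gamma t}|\xi(0)|\tag{3.6}
$$

as long as $|v|,|\xi|\le\rho$. Shrink $\rho$ so that (3.2) also holds for this $\gamma$.

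*Step 2: pull back along the flow.* Put $\omega(t)=\phi_{-t}(v(t))$. Every flow satisfies $\mathrm D\phi_{-t}(v)s(v)=s(\phi_{-t}(v))$, so the drift cancels:

$$
\dot\omega=\mathrm D\phi_{-t}(v)\,\big(\dot v-s(v)\big)=\mathrm D\phi_{-t}(v)\,b_1.
$$

As long as $|v|,|\xi|\le\rho$, the bounds (3.2) and (3.6) give

$$
|\dot\omega(t)|\le Me^{-2\gamma t}|\xi(0)|,\qquad\text{and hence}\qquad |\omega(t)|\le|v(0)|+M|\xi(0)|.\tag{3.7}
$$

Now $v(t)=\phi_t(\omega(t))$, and the exosystem is stable. For a small enough initial state, (3.6) and (3.7) therefore keep $|\xi|$, $|\omega|$ and $|v|$ below $\rho/2$, or below any smaller prescribed number. The level $\rho$ is never reached. Thus the solution and the estimates extend to all $t\ge0$, and the origin is stable.

By (3.7), $\omega(t)$ has a limit $w_0(0)$, and $|\omega(t)-w_0(0)|\le Me^{-2\gamma t}|\xi(0)|$. Using (3.2) once more on the ball of radius $\rho$,

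$$
|v(t)-w_0(t)|=|\phi_t(\omega(t))-\phi_t(w_0(0))|\le Me^{-\gamma t}|\xi(0)|.
$$

Since $\Pi_i$ is locally Lipschitz, this and (3.6) complete the proof. ∎

**Remark 2.** No estimate of the Lyapunov exponents along individual orbits is required. The rate $\gamma$ is fixed first by the linear system (3.5), and the neighborhood is chosen afterwards. Estimate (3.7) then supplies both the reference trajectory, which [9] obtains from [10], and the smallness of the state for all time, which [9] needs for its inequality (3.18).

### 3.2 Solution of the state feedback problem

**Theorem 1.** *Under A1), A2) and A4), the state feedback problem of Definition 1 is solvable if and only if, for each $i\in\mathcal V$, there are $C^k$ maps $\pi_i,c_i$ vanishing at $0$ that satisfy, near $0$, the regulator equations*

$$
\mathrm D\pi_i(v)s(v)=f_i(\pi_i(v))+g_i(\pi_i(v))c_i(v),\tag{3.8a}
$$

$$
h_i(\pi_i(v))+q(v)=0.\tag{3.8b}
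$$

*Proof. Sufficiency.* Choose $K_i$ with $A_i+B_iK_i$ Hurwitz, and use the controller of [8, 9],

$$
u_i=c_i(w_i)+K_i\big(x_i-\pi_i(w_i)\big).
$$

Then $H_i=A_i+B_iK_i$, which gives a). By (3.8a), Lemma 3 applies with $\Pi_i=\pi_i$. So $x_i-\pi_i(w_0)\to0$, and (3.8b) gives b). If the $w_i(0)$ coincide, then $w_i(t)=\phi_t(w_1(0))$ for all $i$, and (3.4) gives c).

*Necessity.* This is the argument of [8]. By a) and F2), each $H_i$ is Hurwitz. Lemma 2 and F3) then give $C^k$ solutions $\Pi_i$ of (3.3). With $\pi_i=\Pi_i$ and $c_i(v)=\alpha_i(\pi_i(v),v)$, equation (3.3) is (3.8a).

For small $v$, the functions $w_i=\phi_t(v)$ and $\chi_i=\Pi_i(\phi_t(v))$ solve the closed loop, because the coupling vanishes. By c), the continuous function $h_i\circ\pi_i+q$ tends to zero along $\phi_t(v)$. Taking $t=\tau_n$ as in A1) shows that it vanishes at $v$, which is (3.8b). ∎

### 3.3 Solution of the output feedback problem

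**Theorem 2.** *Under A1)–A4), the output feedback problem of Definition 1 is solvable if and only if, for each $i\in\mathcal V$, equations (3.8) have a local $C^k$ solution $\pi_i,c_i$ vanishing at $0$.*

*Proof.* Necessity is proved as in Theorem 1, writing $\Pi_i=(\pi_i,\theta_i)$ and $c_i(v)=\alpha_i(\theta_i(v),v)$.

For sufficiency, choose $K_i,L_i$ with $A_i+B_iK_i$ and $A_i+L_iC_i$ Hurwitz. Put $G_i=A_i+B_iK_i+L_iC_i-\epsilon I$ and consider

$$
\begin{bmatrix}A_i&B_iK_i\\-L_iC_i&G_i\end{bmatrix}.\tag{3.9}
$$

For $\epsilon=0$, this matrix is block triangular in the coordinates $(x_i,z_i-x_i)$, with those two Hurwitz matrices on the diagonal. Fix a small $\epsilon$ for which (3.9) is still Hurwitz and $G_i$ has no eigenvalue on the imaginary axis. The latter requirement excludes only finitely many values.

By F3), there is a $C^k$ map $\theta_i$ with $\theta_i(0)=0$ and $\mathrm D\theta_i(v)s(v)=G_i\theta_i(v)+L_iq(v)$. Use the controller

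$$
\dot z_i=G_iz_i-L_iy_i,\qquad u_i=c_i(w_i)+K_i\big(z_i-\theta_i(w_i)\big).\tag{3.10}
$$

Then $H_i$ is the matrix (3.9), and by (3.8) the map $\Pi_i=(\pi_i,\theta_i)$ satisfies (3.3). Conditions a)–c) follow from Lemma 3 as in Theorem 1. ∎

**Remark 3.** The controller in [9] is

$$
\dot z_i=f_i(z_i)+g_i(z_i)u_i+L_i\big(h_i(z_i)-y_i\big),\qquad u_i=c_i(w_i)+K_i\big(z_i-\pi_i(w_i)\big).
$$

Lemma 3 covers it at once, without F3). Indeed $H_i$ is (3.9) with $\epsilon=0$, and $\Pi_i=(\pi_i,\pi_i)$. That observer depends on $w_i$ through $u_i$, however, whereas (3.10) has exactly the form (2.5) required by the statement.

## 4 Extension to the leader-following case

Add the exosystem (2.2) to the graph as a node $0$ with no incoming edge, and let the sum in (2.3) include $j=0$. The connectivity assumption becomes the following.

- **A5)** The enlarged switching graph satisfies A4).

**Theorem 3.** *Under A1)–A3) and A5), the following are equivalent.*

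1. *Some controller (2.5) satisfies a) and, for all sufficiently small initial states including $w_0(0)$, gives bounded trajectories with $h_i(x_i)+q(w_0)\to0$ for all $i$.*
2. *For each $i$, equations (3.8) have a local $C^k$ solution vanishing at $0$.*

*Proof.* Given 2, use (3.10) and apply Lemma 3 to the enlarged graph, with node $0$ in the role of node $1$. Formally, attach to it the dummy agent $\dot\chi_0=-\chi_0$ with $\Pi_0=0$. The pull-back of the leader's state is constant, so (3.4) selects the leader's own trajectory. This gives 1. Conversely, the necessity proof of Theorem 2 applies with the leader also started at $v$. ∎

**Remark 4.** The corresponding statement in [9] does not list a). The sufficiency proved here is therefore stronger. Necessity is proved only with a), and it is false otherwise, as shown next.

## 5 Examples

The first example shows that the qualifications in Remarks 1 and 4 are needed. Take a single agent and a scalar exosystem,

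$$
\dot x=-x+u\in\mathbb R^2,\qquad y=(x_1,x_2^3),\qquad s=0,\qquad q(v)=-(v,v),
$$

where subscripts on $x,y,z$ denote components. Assumptions A1)–A4) hold. Equation (3.8b) forces $\pi(v)=(v,v^{1/3})$, so (3.8) has no differentiable solution.

- The controller $u=0$, with $\dot z=-z$ in the output feedback case, satisfies a). It also satisfies b) with $w_0\equiv0$. Thus Theorems 1 and 2 need c).
- Add a leader, with $\dot w_1=w_0-w_1$, and take $u=(w_1,z_1)$, $\dot z_1=y_1-z_1^3$, $\dot z_2=-z_2$. This is a cascade in which $w_1\to w_0$, then $x_1\to w_0$, then $z_1\to w_0^{1/3}$, and finally $x_2\to w_0^{1/3}$. The trajectories are bounded and $y+q(w_0)\to0$. Thus Theorem 3 needs a).

The second example explains the factor $e^{\gamma|t|}$ in Lemma 2. The oscillator $s(v)=(v_2,-v_1^3)$ conserves $v_1^4+2v_2^2$, and its nonzero orbits are periodic, so A1) holds. Yet $\mathrm D\phi_t(0)=I+tS$ is unbounded. Hence (3.2) can fail for $\gamma=0$, and the proof above covers such exosystems.

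## 6 Conclusion

Under the assumptions of [9], and with its tacit conventions made explicit, the local solvability theorems for SOR follow from one linearization and one pull-back along the exosystem flow. The same lemma handles state feedback, output feedback and a leader. It also gives stability of the whole closed loop, exponential convergence, and formula (3.4) for the trajectory on which the network settles.

## References

[1] L. Moreau. Stability of continuous-time distributed consensus algorithms. In *Proc. 43rd IEEE Conference on Decision and Control*, 2004.

[2] W. Ren and R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. *IEEE Trans. Autom. Control*, 50(5):655–661, 2005.

[3] M. Cao, A. S. Morse and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment: a graphical approach. *SIAM J. Control Optim.*, 47(2):575–600, 2008.

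[4] L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. *Automatica*, 45(11):2557–2562, 2009.

[5] P. Wieland, R. Sepulchre and F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica*, 47(5):1068–1074, 2011.

[6] Y. Su and J. Huang. Cooperative output regulation with application to multi-agent consensus under switching network. *IEEE Trans. Syst. Man Cybern. B*, 42(3):864–875, 2012.

[7] J. Huang. Certainty equivalence, separation principle, and cooperative output regulation of multi-agent systems by distributed observer approach. arXiv:1508.04206, 2015.

[8] A. Isidori and C. I. Byrnes. Output regulation of nonlinear systems. *IEEE Trans. Autom. Control*, 35(2):131–140, 1990.

[9] J. Xiang, Y. Li and W. Wei. Synchronized output regulation of nonlinear multi-agent systems. arXiv:1307.0171, 2013.

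[10] J. Xiang and W. Wei. On local synchronisability of nonlinear networked systems with a unit inner-coupling matrix and switching topology. *Int. J. Control*, 84:1769–1778, 2011.

[11] T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson. Network synchronization with nonlinear dynamics and switching interactions. arXiv:1401.6541, 2014.

[12] V. Andrieu, B. Jayawardhana and L. Praly. Transverse exponential stability and applications. arXiv:1601.00508, 2016.

[13] V. M. Alekseev. An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ. Ser. I Mat. Mekh.*, no. 2:28–36, 1961.

[14] V. A. Pliss. A reduction principle in the theory of stability of motion. *Izv. Akad. Nauk SSSR Ser. Mat.*, 28(6):1297–1324, 1964.

[15] B. Aulbach. A reduction principle for nonautonomous differential equations. *Arch. Math.*, 39:217–232, 1982.

[16] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

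[17] A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported*, 2:89–169, 1989.
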